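\documentclass[a4paper]{article}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MP}{\underline{MP}}
\newcommand{\ER}{\exists\R}
\newcommand{\AR}{\forall\R}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Interval objectives and expected utility\\ in concurrent stochastic mean-payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interval mean-payoff game one player tries to make the long-run average weight of the play fall in a given finite union of intervals. Hunter and Raskin solved these games on deterministic turn-based graphs. We solve them in all finite concurrent stochastic games. For rational data, the optimal probability that the (liminf) mean payoff lies in the union is an algebraic number, and comparing it with a rational is in $\ER\cap\AR$. The number of intervals is part of the input, and open endpoints and singletons are allowed. More generally, let $u:\R\to[0,1]$ be any semi-algebraic function defined over the rationals, not necessarily monotone or continuous. The optimal expectation of $u$ of the mean payoff is algebraic and can be compared with a rational in polynomial space, and both players have computable $\varepsilon$-optimal strategies. Throughout there is a single weight function, and the players observe the state and all past actions.
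\end{abstract}

\section{Introduction}

Concurrent stochastic games~\cite{Sha53} are the standard model of a controller, Eve, that interacts with an environment, Adam, in the presence of chance. At each step the players choose actions simultaneously, and these determine a weight and a distribution on the next state. The mean payoff of a play is its long-run average weight. Mertens and Neyman~\cite{MN81} proved that the optimal \emph{expected} mean payoff is the limit of the discounted values. For rational data this limit is algebraic, and there are algorithms to compute it~\cite{BK76,CMH08,HKLMT11}.

The expectation says little about any single run of a system. A specification may require the average to lie in an acceptable range, or to meet a target exactly, or it may penalize variance. Hunter and Raskin~\cite{HR14} studied objectives of the first two kinds: Eve wins if the payoff belongs to a finite union $I$ of intervals. For mean payoff on deterministic turn-based graphs they gave a recursive algorithm that runs in polynomial space. They showed that the problem is as hard as parity games even with unary weights, and they conjectured that it is in $\NP\cap\coNP$.

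In this paper we answer their question for concurrent stochastic games: with what probability can Eve make the mean payoff $\MP$ lie in $I$? We then replace the indicator function of $I$ by a semi-algebraic utility function $u$, and determine the optimal value of $\Ex[u(\MP)]$. That these values exist follows from the determinacy of Blackwell games~\cite{Mar98,MS98}, but that theorem provides no way to compute them.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|l|l|c|}
\hline
Objective & Earlier algorithms & Concurrent stochastic games\\
\hline\hline
$\Pr[\MP\geq a]$ & Turn-based stochastic~\cite{CD16} & $\ER\cap\AR$\\
\hline
$\Pr[\MP\in I]$ & Turn-based deterministic~\cite{HR14} & $\ER\cap\AR$\\
\hline
$\Ex[u(\MP)]$ & Linear $u$~\cite{CMH08,HKLMT11} & $\PSPACE$\\
\hline
Mean--variance, CVaR & One player~\cite{BCFK13,KM18} & $\PSPACE$\\
\hline
\end{tabular}
\caption{Upper bounds for comparing Eve's optimal guarantee with a rational}\label{tab:summary}
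\end{center}
\end{table}

Table~\ref{tab:summary} lists the results. They concern finite games with rational data, one weight function, and observed states and actions.
\begin{itemize}
\item For a finite union of intervals, and more generally for a step function $u$, the value is given by nested least and greatest fixed points of ordinary expected mean-payoff values, with an additional limit at certain endpoints (Theorem~\ref{thm:formula}).
\item Comparing this value with a rational is in $\ER\cap\AR$ (Theorem~\ref{thm:ER}). This is the counterpart over the reals of the bound conjectured in~\cite{HR14}, although it does not imply that conjecture. The case $I=\{a\}$ is the exact-value problem.
\item For semi-algebraic $u:\R\to[0,1]$ defined over $\mathbb{Q}$, the value is algebraic of at most exponential degree and can be compared with a rational in $\PSPACE$ (Theorem~\ref{thm:utility}). The same holds for the best variance-penalized mean and the best conditional value-at-risk (CVaR) that Eve can guarantee (Corollary~\ref{cor:risk}).
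\item For all these utilities $u$, both players have $\varepsilon$-optimal strategies that can be constructed effectively (Theorem~\ref{thm:strategies}). The proofs do not use Blackwell determinacy.
\end{itemize}

We know of no published algorithm for concurrent games even when $I$ is a general half-line. The closest work is that of Chatterjee and Ibsen-Jensen~\cite{CI15}. They compute the almost-sure and positive winning states when the threshold is the largest weight, and they give a hardness result for other thresholds. General prefix-independent objectives in concurrent games are studied in~\cite{Cha07}. In turn-based stochastic games the values of such objectives can be computed from almost-sure winning regions~\cite{GH10}. Conjunctions of mean-payoff thresholds are treated in~\cite{CD16} for turn-based games, and percentile queries in~\cite{RRS15} for one player. With several weight functions, Boolean combinations of liminf and limsup thresholds are undecidable already on deterministic graphs~\cite{Vel15}. We leave open the case of objectives that depend on both the liminf and the limsup average of one weight function.

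Our proof keeps two ideas of~\cite{HR14}: remove the lowest endpoint of $I$, and alternate between a strategy for the simpler objective and one that raises the average. Their algorithm also deletes winning regions from the graph. This step is not available in a concurrent game, where a player may have to risk leaving a region in order to control the average inside it. We instead give the players the option of stopping at prescribed prices. The key observation is that Eve can protect a vector of prices $x$ while keeping the average above $a$ if $x$ is the value of an ordinary mean-payoff game with stopping, in which $x$ itself is added to the weights.

We use several other known techniques. Lemma~\ref{lem:MN} is the construction of Mertens and Neyman, with an estimate made explicit. The use of strict inequalities in Lemma~\ref{lem:adam} goes back to Everett~\cite{Eve57}. Nested real fixed points, and their approximation by nested discounting, were developed for $\omega$-regular objectives in~\cite{dAM04,dAHM03}. Doubly exponentially small discount rates are used for the classical objectives in~\cite{HKLMT11,ACSS24,AC26}.

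\paragraph{{\bf Structure of the paper}} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:plans} describes a form of strategy that can be restarted infinitely often at small total cost. Section~\ref{sec:interval} solves interval objectives, and Section~\ref{sec:utility} treats general utilities.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} is a tuple $G=(S,A,B,q,w)$. Here $S$ is a finite set of states, and $A$ and $B$ are finite sets of actions for Eve and Adam. If the actions $\alpha,\beta$ are played at $s$, the step has weight $w(s,\alpha,\beta)$ and the next state has distribution $q(\cdot\mid s,\alpha,\beta)$. We write $W=\max|w|$. A \emph{history} is a sequence $s_0\alpha_0\beta_0s_1\cdots s_n$, and a \emph{strategy} maps histories to distributions on the player's actions. In algorithmic statements all numbers are rational and written in binary.

Vectors in $\R^S$ are ordered coordinatewise, with minimum $\wedge$, maximum $\vee$ and supremum norm $\|\cdot\|$. A number is identified with a constant vector. A map is \emph{nonexpansive} if it is $1$-Lipschitz for the supremum norm. We write $\{x=y\}$ for $\{s: x(s)=y(s)\}$, and similarly for inequalities.

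\subsection{Payoff functions}
Along a play let $w_j=w(s_j,\alpha_j,\beta_j)$, and put
\[ \bar w_n=\frac1n\sum_{j<n}w_j,\qquad \MP=\liminf_{n\to\infty}\bar w_n .\]
Deleting a prefix of the play does not change $\MP$. Negating the weights turns our results into results about the limsup average.

A \emph{utility} is a bounded Borel function $u:\R\to\R$. The \emph{value} at a state $s$ is
\[ \val(u)(s)=\sup_\sigma\inf_\tau \Ex_s^{\sigma,\tau}[u(\MP)]=\inf_\tau\sup_\sigma \Ex_s^{\sigma,\tau}[u(\MP)],\]
where $\sigma$ ranges over the strategies of Eve and $\tau$ over those of Adam. For the utilities we consider, the second equality will follow from our proofs.

A \emph{step function} with $k$ steps is given by a partition of $\R$ into nonempty intervals $I_1<\dots<I_k$, possibly singletons, and a constant value $c_i$ on each $I_i$. Adjacent values may be equal. The indicator function of a union $I$ of $r$ intervals has at most $2r+1$ steps, and its value is the optimal probability of $\MP\in I$.

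\subsection{Games with stopping}
A \emph{box} is a set $[\ell,h]=\{x\in\R^S:\ell\leq x\leq h\}$ with $\ell\leq h$. The \emph{stopping game} $(u;\ell,h)$ is played as follows. Before each step, at state $s$, Adam may end the game with payoff $h(s)$. If he does not, Eve may end it with payoff $\ell(s)$. If nobody ever stops, the payoff is $u(\MP)$. When $u$ takes values in $[0,1]$ and the box is $[0,1]^S$, stopping helps neither player, and we recover the original game.

The \emph{dual} game exchanges the players and replaces $(u;\ell,h)$ by $(-u;-h,-\ell)$. It keeps the weights, and hence $\MP$. Every definition and statement for Eve gives one for Adam in this way.

We also need ordinary mean-payoff values with stopping. Let $g:S\times A\times B\to\R$ and $\lambda\in(0,1)$. Let $\M_\lambda(g;\ell,h)$ be the unique solution $y$ of the contracting system
\begin{equation}\label{eq:shapley}
y(s)=h(s)\wedge\Big(\ell(s)\vee \operatorname*{value}_{\alpha,\beta}\Big[\lambda g(s,\alpha,\beta)+(1-\lambda)\sum_{s'}q(s'\mid s,\alpha,\beta)\,y(s')\Big]\Big),
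\end{equation}
where the inner term is the value of a matrix game in which Eve maximizes. As a function of $\lambda$ this solution is bounded and semi-algebraic, so it has a Puiseux expansion at $0$ (see~\cite{BK76,BPR06}). Hence the limit
\[ \M(g;\ell,h)=\lim_{\lambda\downarrow0}\M_\lambda(g;\ell,h)\]
exists, and for some rational $\kappa\in(0,1]$ we have
\begin{equation}\label{eq:puiseux}
\Big\|\frac{d}{d\lambda}\M_\lambda(g;\ell,h)\Big\|=O(\lambda^{\kappa-1})\quad\text{as }\lambda\downarrow0 .
\end{equation}
Both $\M_\lambda$ and $\M$ take values in $[\ell,h]$, and both are monotone and nonexpansive in $(g,\ell,h)$. For $x\in\R^S$ and $a\in\R$ we write $x+w-a$ for the weight function $x(s)+w(s,\alpha,\beta)-a$.

\subsection{The theory of the reals}
The class $\ER$ consists of the problems that reduce in polynomial time to the truth of existential sentences over $(\R,+,\cdot,<)$. The class $\AR$ consists of their complements. We have $\NP\subseteq\ER\subseteq\PSPACE$. Formulas have integer coefficients written in binary and exponents written in unary. The full first-order theory is decidable. For any fixed number of quantifier blocks the following hold~\cite{Ren92,BPR06}.
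\begin{itemize}
\item[(R1)] A formula of length $L$ is equivalent to a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient lengths are at most $2^{L^{O(1)}}$. If the number of variables is also fixed, the equivalent formula has polynomial length.
\item[(R2)] The truth of a sentence can be decided in $\PSPACE$.
\end{itemize}

\section{Plans}\label{sec:plans}

Optimal strategies need not exist in concurrent games, so each change of strategy may cost a player a little. We account for these costs with a potential function.

\subsection{Potentials and solutions}
Let $x\in\R^S$, $Z\subseteq S$ and $\varepsilon>0$. An \emph{$\varepsilon$-plan} of Eve \emph{for $x$ outside $Z$} is a strategy $\sigma$ together with a real function $Y$ on histories such that:
\begin{itemize}
\item[(P1)] $x(s)-\varepsilon\leq Y\leq x(s)$ at every history ending in $s$; and
\item[(P2)] at every history with no state in $Z$, and for every action of Adam, the expectation of $Y$ after one step of $\sigma$ is at least its present value.
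\end{itemize}
Let $T$ be the time of the first visit to $Z$, and let $Y_n$ be the potential at time $n$. Against any strategy of Adam, $Y_{n\wedge T}$ is a bounded submartingale, so it converges almost surely to a limit $Y_\infty$. Suppose that $\varepsilon$ is smaller than every nonzero difference between entries of $x$. Then (P1) shows that $x(s_n)$ is eventually constant on almost every play that avoids $Z$. We denote this constant by $X$, so that $X-\varepsilon\leq Y_\infty\leq X$.

The plan is \emph{winning for $u$} if, from every state and against every strategy of Adam, almost surely
\[ T<\infty\quad\text{or}\quad u(\MP)\geq Y_\infty .\]
Plans of Adam are dual: $x(s)\leq Y\leq x(s)+\varepsilon$, the potential does not increase in expectation, and winning means that $T<\infty$ or $u(\MP)\leq Y_\infty$.

A vector $x\in[\ell,h]$ is a \emph{solution} of $(u;\ell,h)$ if, for every $\varepsilon>0$, Eve has a winning $\varepsilon$-plan for $x$ outside $\{x=\ell\}$ and Adam has one outside $\{x=h\}$.

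\begin{lemma}\label{lem:value}
A solution of $(u;\ell,h)$ is the value of the stopping game.
\end{lemma}
\begin{proof}
Eve follows her plan and stops on reaching $\{x=\ell\}$. If either player stops at $s$, the payoff is at least $x(s)$, and so at least the current potential. If nobody stops, it is almost surely at least $Y_\infty$. By optional stopping the expected payoff is at least $Y_0\geq x(s_0)-\varepsilon$. The argument for Adam is dual.
\end{proof}

We write $\V(u;\ell,h)$ for the solution when there is one. By Lemma~\ref{lem:value} it is unique, and it is monotone and nonexpansive in $(u,\ell,h)$.

We use two operations on plans.

\paragraph{Perturbation.} A winning plan of Eve remains winning if $Z$ is enlarged or $u$ is increased. Subtracting $\|x-x'\|$ from the potential turns a winning $\varepsilon$-plan for $x'$ into a winning $(\varepsilon+2\|x-x'\|)$-plan for $x$.

\paragraph{Concatenation.} Suppose Eve plays in phases, the end of each phase being determined by the history. In phase $i$ she applies an $\varepsilon_i$-plan $(\sigma^i,Y^i)$ for $x$ outside some $Z_i\supseteq Z$ to the history since the phase began. The phase ends no later than the first visit to $Z_i$. Empty phases are allowed, provided that only finitely many phases begin at any one time. In phase $i$ put
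\[ Y=Y^i-\sum_{j>i}\varepsilon_j .\]
When phase $i+1$ begins at a state $s$ we have $Y^{i+1}\geq x(s)-\varepsilon_{i+1}\geq Y^i-\varepsilon_{i+1}$, so the change of phase does not decrease $Y$. The result is therefore a $(\sum_i\varepsilon_i)$-plan for $x$ outside $Z$. After a visit to $Z$ the strategy is immaterial and we may set $Y=x$.

Conditionally on the history at which a phase begins, the phase is an initial part of a play of $\sigma^i$ against some strategy of Adam. So the guarantees of $\sigma^i$ apply to it. In particular, if $\sigma^i$ is winning for $u'$, then $u'(\MP)\geq Y^i_\infty\geq Y_\infty$ almost surely on the event that phase $i$ lasts forever.

\subsection{Plans for ordinary mean payoff}
We need a bound on how far the accumulated weight can fall behind, uniformly over Adam's strategies. It comes from the construction of~\cite{MN81}, which we include for completeness.

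\begin{lemma}\label{lem:MN}
Let $y=\M(g;\ell,h)$ and $\varepsilon>0$. There are a constant $K>0$ and an $\varepsilon$-plan of Eve for $y$ outside $\{y=\ell\}$ such that, from every state and against every strategy of Adam,
\[ \Ex\Big[\sup_{n\leq T}\ \sum_{j<n}\big(y(s_j)-g_j-\varepsilon\big)\Big]\leq K ,\]
where $g_j=g(s_j,\alpha_j,\beta_j)$. Dually, Adam has such a plan outside $\{y=h\}$, with summands $g_j-y(s_j)-\varepsilon$.
\end{lemma}
\begin{proof}
Write $y_\lambda=\M_\lambda(g;\ell,h)$ and take $\kappa$ from~\eqref{eq:puiseux}. Put $\lambda(m)=m^{-1-\kappa}$ and $\varphi(m)=m^{-\kappa}/\kappa$, so that $\varphi'(m)=-\lambda(m)$. Let $d_j=g_j-y(s_j)+\varepsilon$, and let $R$ be a constant bounding $|d_j|$. Eve keeps a counter that starts at a large number $m_0$ and is updated by
\[ m_{j+1}=\max(m_0,\,m_j+d_j).\]
At time $j$ she plays an optimal mixed action in the matrix game of~\eqref{eq:shapley} for $\lambda=\lambda(m_j)$. Her potential is
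\[ Y_j=y_{\lambda(m_j)}(s_j)-\varphi(m_j)-\varepsilon/2 ,\]
which satisfies (P1) when $m_0$ is large.

Fix a history of length $j<T$ and an action of Adam, and write $\lambda=\lambda(m_j)$. The error terms below refer to $m_j\to\infty$ and are uniform in states and actions. Since $y(s_j)>\ell(s_j)$, we have $y_\lambda(s_j)>\ell(s_j)$ when $m_0$ is large. Then~\eqref{eq:shapley} gives $y_\lambda(s_j)\leq\Ex[\lambda g_j+(1-\lambda)y_\lambda(s_{j+1})]$, and so
\[ \Ex[y_\lambda(s_{j+1})]-y_\lambda(s_j)\geq\frac{\lambda}{1-\lambda}\,\Ex[y_\lambda(s_j)-g_j]=\lambda\,\Ex[\varepsilon-d_j]+o(\lambda).\]
As $|m_{j+1}-m_j|\leq R$, the bound~\eqref{eq:puiseux} gives
\[ \|y_{\lambda(m_{j+1})}-y_\lambda\|=O(\lambda^\kappa/m_j)=O\big(m_j^{-1-\kappa-\kappa^2}\big)=o(\lambda).\]
Finally, as $m_{j+1}-m_j\geq d_j$,
\[ \varphi(m_j)-\varphi(m_{j+1})=\lambda\cdot(m_{j+1}-m_j)+o(\lambda)\geq\lambda d_j+o(\lambda).\]
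Adding these estimates, for large $m_0$ we obtain
\begin{equation}\label{eq:gain}
\Ex[Y_{j+1}]-Y_j\geq\varepsilon\lambda(m_j)/2 .
\end{equation}
This proves (P2).

Since $Y$ is bounded, summing~\eqref{eq:gain} bounds the expected number of times $j<T$ with $m_j=m_0$, independently of Adam's strategy. The update rule gives
\[ \sum_{j<n}d_j\geq -R\cdot\#\{1\leq j\leq n: m_j=m_0\},\]
and the required bound follows.
\end{proof}

\begin{corollary}\label{cor:const}
For a constant utility $c$ the solution exists, and $\V(c;\ell,h)=\M(c;\ell,h)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:MN} with $g=c$. On almost every play with $T=\infty$, the partial sums of $y(s_j)-c-\varepsilon$ are bounded above. Since $y(s_j)\geq Y_j\to Y_\infty$, this forces $Y_\infty\leq c+\varepsilon$. Subtracting $\varepsilon$ from $Y$ gives a winning $2\varepsilon$-plan. The argument for Adam is dual.
\end{proof}

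\section{Interval mean-payoff games}\label{sec:interval}

We begin with an example that shows why winning regions are not enough. The game in Figure~\ref{fig:example} is a variant of the Big Match~\cite{BF68}. Let $I=[a,1]$ with $0<a<1$. By playing $1$ with probability $a$ at every step, Eve wins with probability at least $1-a$. Conversely, fix a strategy of Eve and a number $p<a$, and let Adam quit the first time she plays $1$ with probability at least $p$. If he quits, she wins with probability at most $1-p$. If he never does, then $\MP\leq p$ almost surely. So the value is $1-a$. It varies continuously with $a$, although the almost-sure winning regions stay the same.

\begin{figure}[h]
\begin{center}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{stay}&\multicolumn{1}{c}{quit}\\
\cline{2-3}
$0$ & weight $0$, repeat & weight $1$ forever\\
\cline{2-3}
$1$ & weight $1$, repeat & weight $0$ forever\\
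\cline{2-3}
\end{tabular}
\end{center}
\caption{Eve chooses a row and Adam a column. For $I=[a,1]$ the value is $1-a$.}\label{fig:example}
\end{figure}

\subsection{Removing the lowest endpoint}\label{sec:remove}
Let $u$ be a step function whose first interval is $(-\infty,a)$, with value $c$. Put $c'=u(a)$. By duality we may assume that $c\leq c'$. Let $u'$ be equal to $c'$ on $(-\infty,a)$ and to $u$ elsewhere. Then $u\leq u'$, and $u'$ has one step fewer. Assume that $(u';\ell,h)$ has a solution for every box.

Fix a box $[\ell,h]$. For $x\in[\ell,h]$ define
\begin{align*}
F'(x)&=\V(u';\ell,x),\\
F''(x)&=\M\big(x+w-a;\ \ell\vee(x\wedge c),\ x\big),\\
F(x)&=F'(x)\wedge F''(x).
\end{align*}
In both auxiliary games Adam may stop at the price $x$. In the second, Eve may also stop at the price $x$ wherever $x\leq c$, because in those states a mean payoff below $a$ is good enough for her.

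The three maps are monotone and nonexpansive, and their values at $x$ lie in $[\ell,x]$. So for $\delta\in(0,1)$ there is a unique $x_\delta\in[\ell,h]$ with
\begin{equation}\label{eq:xdelta}
x_\delta=\delta h+(1-\delta)F(x_\delta).
\end{equation}
The right-hand side is monotone in $\delta$ and in $x_\delta$. Hence $x_\delta$ decreases to a limit $x^*$ as $\delta\downarrow0$, and $F(x^*)=x^*$. Every fixed point $x$ of $F$ satisfies $x\leq\delta h+(1-\delta)F(x)$, and so $x\leq x_\delta$. Thus $x^*$ is the greatest fixed point of $F$ in $[\ell,h]$. Note that
\[ F'(x^*)=F''(x^*)=x^* .\]
The next two lemmas show that $x^*$ is the solution of $(u;\ell,h)$.

\begin{lemma}\label{lem:eve}
For every $\varepsilon>0$, Eve has an $\varepsilon$-plan for $x^*$ outside $\{x^*=\ell\}$ that is winning for $u$.
\end{lemma}
\begin{proof}
Write $x=x^*$ and $Z=\{x=\ell\}$. We may assume that $\varepsilon$ is smaller than every nonzero difference between the numbers $c$, $c'$ and $x(s)$ for $s\in S$. Put $\varepsilon_i=2^{-i-1}\varepsilon$ for $i\geq1$.

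Since $F'(x)=x$, Eve has an $\varepsilon_i$-plan for $x$ outside $Z$ that is winning for $u'$. We call it her $i$-th \emph{free plan}. Since $F''(x)=x$, Lemma~\ref{lem:MN} gives her an $\varepsilon_i$-plan for $x$ outside $Z\cup\{x\leq c\}$, her $i$-th \emph{repair plan}. In the estimate of that lemma the terms $x(s_j)$ cancel, leaving
\begin{equation}\label{eq:repair}
\Ex\Big[\sup_{n}\sum_{j<n}(a-w_j-\varepsilon_i)\Big]\leq K_i ,
\end{equation}
where $n$ runs up to the first visit to $Z\cup\{x\leq c\}$. Choose positive integers $N_1<N_2<\cdots$ with
\[ N_i\geq i\sum_{j\leq i}2^jK_j .\]
Until the play visits $Z$, Eve plays in rounds $i=1,2,\ldots$, each with two phases.
\begin{enumerate}
\item She follows the $i$-th free plan until the first time $n$ at which
\[ n\geq N_i,\qquad \bar w_n<a,\qquad\text{and}\qquad c<x(s_n)\leq c' .\]
Call this time $t_i$. This phase may be empty or infinite.
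\item She follows the $i$-th repair plan until the first time $n>t_i$ at which $n\geq N_{i+1}$ or $x(s_n)\leq c$.
\end{enumerate}
Times and averages refer to the whole play. By concatenation this is an $\varepsilon$-plan for $x$ outside $Z$. Consider the plays that avoid $Z$, ignoring null sets. On these $x(s_n)$ is eventually equal to a constant $X\geq Y_\infty$.

\emph{Finitely many rounds.} Repair phases are finite, so the last phase is free. Hence $u'(\MP)\geq Y_\infty\geq X-\varepsilon$. If $\MP\geq a$, then $u(\MP)=u'(\MP)$ and we are done. If $\MP<a$, then $c'\geq X-\varepsilon$, so $X\leq c'$. Moreover $\bar w_n<a$ infinitely often. Since the phase never ends, we must have $X\leq c$. Thus $u(\MP)=c\geq Y_\infty$.

\emph{Infinitely many rounds.} Now $c<X\leq c'$. Also $\MP\leq a$, because $\bar w_{t_i}<a$ for all $i$. We show that $\MP\geq a$. This suffices, since then $u(\MP)=c'\geq X\geq Y_\infty$.

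Let $\Delta_i$ be the largest value of $\sum_{t_i\leq j<n}(a-w_j-\varepsilon_i)$ over the times $n$ of the $i$-th repair phase, endpoints included. Put $\Delta_i=0$ on plays without that phase. By~\eqref{eq:repair} and Markov's inequality, $\Pr[\Delta_i>2^iK_i]\leq2^{-i}$. By the Borel--Cantelli lemma we can choose $i_0$, depending on the play, such that $\Delta_i\leq2^iK_i$ for all $i\geq i_0$ and $x(s_n)=X$ for all $n\geq t_{i_0}$.

Let $D_n=\sum_{j<n}(a-w_j)$. For $i\geq i_0$ the $i$-th repair phase ends no earlier than $N_{i+1}$. So after $t_{i_0}$ a free phase takes a step at time $n$ only if $D_n\leq0$, and then $D_{n+1}\leq|a|+W$. Now let $t_i\leq n<t_{i+1}$ with $i\geq i_0$. Go back from $n$ to the end of the last free step after $t_{i_0}$, or to $t_{i_0}$ if there is no such step. All steps from there to $n$ belong to repair phases with indices between $i_0$ and $i$. Therefore
\[ D_n\leq \max\big(D_{t_{i_0}},\,|a|+W\big)+\sum_{j\leq i}2^jK_j+\sum_{j<n}\varepsilon_{i(j)},\]
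where $i(j)$ is the round containing step $j$. The first term is constant. The second is at most $N_i/i\leq n/i$. The third is $o(n)$, because $i(j)\to\infty$. Hence $\limsup D_n/n\leq0$, which says that $\MP\geq a$.
\end{proof}

\begin{lemma}\label{lem:adam}
For every $\varepsilon>0$, Adam has an $\varepsilon$-plan for $x^*$ outside $\{x^*=h\}$ that is winning for $u$.
\end{lemma}
\begin{proof}
Let $Z=\{x^*=h\}$. We may assume that $Z\neq S$. Choose $\delta$ so small that $x=x_\delta$ satisfies $\|x-x^*\|\leq\varepsilon/2$ and $x(s)<h(s)$ for all $s\notin Z$. Put $y'=F'(x)$ and $y''=F''(x)$. By monotonicity both lie in $[x^*,x]$.

Equation~\eqref{eq:xdelta} can be written $(1-\delta)(x-F(x))=\delta(h-x)$. So at each $s\notin Z$ at least one of $y'(s)$ and $y''(s)$ is strictly smaller than $x(s)$. Let $\gamma$ be the least positive entry of the vectors $x-y'$ and $x-y''$, and let $\varepsilon'=\min(\varepsilon,\gamma)/2$.

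Adam has an $\varepsilon'$-plan for $y'$ outside $\{y'=x\}$ that is winning for $u'$. Lemma~\ref{lem:MN} gives him an $\varepsilon'$-plan for $y''$ outside $\{y''=x\}$. Until the play visits $Z$, he plays in phases. If a phase begins at $s$, he chooses $y\in\{y',y''\}$ with $y(s)<x(s)$, and follows the plan for $y$ until the play visits $\{y=x\}$. Let $Y$ be the potential of the plan in use. Then $x^*(s_n)\leq Y_n\leq x^*(s_n)+\varepsilon$.

When the phase changes at $s\notin Z$, the old potential is at least $x(s)$. The new one is at most $x(s)-\gamma+\varepsilon'\leq x(s)-\gamma/2$. Thus we have an $\varepsilon$-plan for $x^*$ outside $Z$. Moreover, $Y$ remains a supermartingale up to time $T$ if we add $\gamma/2$ for each change of phase. As $Y$ is bounded, the expected number of changes is finite. So almost every play that avoids $Z$ has a last phase.

If the last phase uses $y'$, then $u(\MP)\leq u'(\MP)\leq Y_\infty$.

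If it uses $y''$, then $x(s_j)-y''(s_j)\geq\gamma$ throughout the phase. By Lemma~\ref{lem:MN} the partial sums of
\[ x(s_j)+w_j-a-y''(s_j)-\varepsilon'\]
are almost surely bounded above. Each of these terms is at least $w_j-a+\gamma/2$. Hence $\MP<a$ and $u(\MP)=c$. On the other hand $x\wedge c\leq y''$, so $y''(s_j)<x(s_j)$ implies $y''(s_j)\geq c$. Therefore $Y_\infty\geq c=u(\MP)$.
\end{proof}

\subsection{Closed first intervals}
Now suppose that the first interval of $u$ is $(-\infty,a]$, with value $c$, and that the second has value $c'$. Lemma~\ref{lem:eve} does not apply, since an average of exactly $a$ now earns $c$. For small $\eta>0$ let $u_\eta$ be equal to $c$ on $(-\infty,a+\eta)$ and to $u$ elsewhere. It has as many steps as $u$, and its first interval is open.

\begin{lemma}\label{lem:limit}
If $(u_\eta;\ell,h)$ has a solution for all small $\eta>0$, then so does $(u;\ell,h)$, and
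\[ \V(u;\ell,h)=\lim_{\eta\downarrow0}\V(u_\eta;\ell,h).\]
\end{lemma}
\begin{proof}
By duality assume that $c\geq c'$. Then $u_\eta\geq u$, and $\V(u_\eta;\ell,h)$ decreases to a limit $x$ as $\eta\downarrow0$. For small $\eta$, wherever $\V(u_\eta;\ell,h)$ agrees with $\ell$, or with $h$, so does $x$. By perturbation, given $\varepsilon>0$ and any sufficiently small $\eta$, both players have $\varepsilon$-plans for $x$, outside $\{x=\ell\}$ and $\{x=h\}$ respectively, that are winning for $u_\eta$. Adam's plans are also winning for $u$, because $u\leq u_\eta$.

For Eve, take $\varepsilon$ smaller than every nonzero difference between the numbers $c$ and $x(s)$. Choose $\eta_i\downarrow0$ such that she has a $2^{-i}\varepsilon$-plan for $x$ that is winning for $u_{\eta_i}$. In phase $i$ she follows this plan for at least one step, until a time $n$ with $\bar w_n<a+\eta_i$ and $x(s_n)\leq c$. This is an $\varepsilon$-plan. Consider the plays that avoid $\{x=\ell\}$, again ignoring null sets.

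If there are infinitely many phases, then $\MP\leq a$ and $X\leq c$, so $u(\MP)=c\geq Y_\infty$. If phase $i$ lasts forever, then $u_{\eta_i}(\MP)\geq Y_\infty\geq X-\varepsilon$. Were $\MP<a+\eta_i$, this would give $X\leq c$, and the phase would end. Hence $\MP\geq a+\eta_i$, and $u(\MP)=u_{\eta_i}(\MP)\geq Y_\infty$.
\end{proof}

We can now state the recursion. Let $u$ have intervals $I_1<\dots<I_k$ and values $c_1,\dots,c_k$. For $i<k$ let $a_i=\sup I_i$, and let $e_i=1$ if $a_i\in I_i$ and $e_i=0$ otherwise. Let $u_i$ be equal to $c_i$ on $I_1\cup\dots\cup I_i$ and to $u$ elsewhere, and write $\V_i(\ell,h)=\V(u_i;\ell,h)$. We use $\nu x$ and $\mu x$ for greatest and least fixed points in $[\ell,h]$.

\begin{theorem}\label{thm:formula}
For every step function $u$ and every box, the solutions $\V_i(\ell,h)$ exist. We have $\V_k(\ell,h)=\M(c_k;\ell,h)$. For $i<k$, writing $a=a_i+e_i\eta$,
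\[
\V_i(\ell,h)=\lim_{\eta\downarrow0}
\begin{cases}
\nu x.\ \V_{i+1}(\ell,x)\wedge\M\big(x+w-a;\ \ell\vee(x\wedge c_i),\ x\big)&\text{if }c_i\leq c_{i+1},\\[1mm]
\mu x.\ \V_{i+1}(x,h)\vee\M\big(x-w+a;\ x,\ h\wedge(x\vee c_i)\big)&\text{if }c_i> c_{i+1}.
\end{cases}
\]
If $u$ takes values in $[0,1]$, then $\val(u)=\V_1(0,1)$.
\end{theorem}
\begin{proof}
Use downward induction on $i$, starting from Corollary~\ref{cor:const}. When $e_i=0$, the first case is given by Lemmas~\ref{lem:eve} and~\ref{lem:adam}, and the second is its dual. When $e_i=1$, apply the same lemmas to $(u_i)_\eta$. Removing the lowest endpoint of this function again gives $u_{i+1}$, and Lemma~\ref{lem:limit} completes the step. The last claim follows from Lemma~\ref{lem:value}.
\end{proof}

\subsection{Upper bound}\label{sec:upper}
A direct translation of Theorem~\ref{thm:formula} into the theory of the reals has a number of quantifier alternations that grows with $k$. We avoid this by discounting every fixed point. Take $m=3k-2$ parameters in $(0,1)$,
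\[ t=(t_1,\dots,t_m)=(\eta_1,\delta_1,\lambda_1,\ \dots,\ \eta_{k-1},\delta_{k-1},\lambda_{k-1},\ \lambda_k).\]
Given a box $[\ell_1,h_1]$, consider the following system in the unknown vectors $x_i,y_i$ and $\ell_{i+1},h_{i+1}$. For every $i\leq k$ we require $x_i\in[\ell_i,h_i]$. For $i<k$ with $c_i\leq c_{i+1}$ we require
\begin{equation}\label{eq:sysE}
\begin{aligned}
(\ell_{i+1},h_{i+1})&=(\ell_i,x_i),\\
y_i&=\M_{\lambda_i}\big(x_i+w-a_i-e_i\eta_i;\ \ell_i\vee(x_i\wedge c_i),\ x_i\big),\\
x_i&=\delta_ih_i+(1-\delta_i)(x_{i+1}\wedge y_i).
\end{aligned}
\end{equation}
For $i<k$ with $c_i>c_{i+1}$ we require
\begin{equation}\label{eq:sysA}
\begin{aligned}
(\ell_{i+1},h_{i+1})&=(x_i,h_i),\\
y_i&=\M_{\lambda_i}\big(x_i-w+a_i+e_i\eta_i;\ x_i,\ h_i\wedge(x_i\vee c_i)\big),\\
x_i&=\delta_i\ell_i+(1-\delta_i)(x_{i+1}\vee y_i).
\end{aligned}
\end{equation}
Finally we require $x_k=\M_{\lambda_k}(c_k;\ell_k,h_k)$. By the \emph{iterated limit} of a function of $t$ we mean $\lim_{t_1\downarrow0}\cdots\lim_{t_m\downarrow0}$, so that $t_m$ tends to $0$ first.

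\begin{lemma}\label{lem:system}
For each $t$ the system has exactly one solution. The iterated limit of $x_1$ is $\V(u;\ell_1,h_1)$.
\end{lemma}
\begin{proof}
We show by downward induction that the conditions with index at least $i$ determine $x_i$ as a nonexpansive function $\V_i^t(\ell_i,h_i)$ of the box, and that its iterated limit is $\V_i(\ell_i,h_i)$. This is clear for $i=k$.

Let $i<k$ and substitute $\V_{i+1}^t$ for $x_{i+1}$. In the case of~\eqref{eq:sysE} we obtain an equation
\[ x_i=\delta_ih_i+(1-\delta_i)H(x_i),\]
where $H$ maps $[\ell_i,h_i]$ to itself and is nonexpansive jointly in $x_i$ and the box. So $x_i$ exists and is unique. If two boxes are at distance $\rho$ and the corresponding solutions are at distance $d$, then $d\leq\delta_i\rho+(1-\delta_i)\max(\rho,d)$, so $d\leq\rho$.

If $H$ is replaced by another nonexpansive self-map $\tilde H$ of the box, the solution moves by at most $\|H(x_i)-\tilde H(x_i)\|/\delta_i$. So for fixed $\delta_i$, solving the equation commutes with pointwise limits of $H$, and these limits are again nonexpansive. Apply this in turn to each parameter after $\delta_i$, from last to first. We arrive at equation~\eqref{eq:xdelta} with $a=a_i+e_i\eta_i$. Letting $\delta_i\downarrow0$ gives the greatest fixed point, and letting $\eta_i\downarrow0$ then gives $\V_i$ by Theorem~\ref{thm:formula}. The case of~\eqref{eq:sysA} is dual.
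\end{proof}

The value of a matrix game is certified by a pair of optimal mixed actions. So each instance of~\eqref{eq:shapley}, and hence the whole system, can be expressed by an existential formula of polynomial length. This remains true when the numbers $a_i,e_i,c_i$ are free variables. It remains to eliminate the iterated limit.

\begin{lemma}\label{lem:collapse}
Let $f(z,t)$ be a real function of $t\in(0,1)^m$ and a tuple $z$ of parameters. Suppose that its graph is defined by an existential formula of length at most $L$, and that its iterated limit $f_0(z)$ exists for all $z$ in its domain. There is a fixed polynomial $P$ such that the following hold with $E=2^{P(L)}$.
\begin{enumerate}
\item For all such $z$ and all $v\in\R$, we have $f_0(z)\geq v$ if and only if
\begin{equation}\label{eq:curve}
f\big(z,\theta^{E},\theta^{E^2},\dots,\theta^{E^m}\big)\geq v-\theta
\end{equation}
for all sufficiently small $\theta>0$.
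\item If there are no parameters and $v$ is a rational of length at most $L$, then $f_0\geq v$ if and only if~\eqref{eq:curve} holds for $\theta=2^{-E}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add a variable $t_0$. By (R1), the condition $f(z,t)\geq v-t_0$ is a Boolean combination of sign conditions on integer polynomials in $z,v,t_0,\dots,t_m$. For the second claim we substitute the rational $v$ before eliminating quantifiers. Choose $P$ so that each of these polynomials has degree less than $E$, and so that the absolute values of its coefficients sum to less than $2^E$.

Fix $z$ and $v$. Say that a property holds \emph{eventually} if it holds for all sufficiently small $t_0>0$, all $t_1>0$ sufficiently small given $t_0$, and so on up to $t_m$. Finitely many properties that hold eventually also hold together eventually. If $f_0(z)\geq v$, the condition $f(z,t)\geq v-t_0$ holds eventually. If $f_0(z)<v$, its negation does.

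The \emph{dominant} monomial of a nonzero polynomial in $t_0,\dots,t_m$ is found by minimizing the exponent of $t_m$, then that of $t_{m-1}$, and so on. The polynomial eventually has the sign of the coefficient of this monomial. Now substitute $t_j=\theta^{E^j}$ for $0\leq j\leq m$. All exponents are less than $E$, so distinct monomials become distinct powers of $\theta$, and the dominant one becomes the lowest power. For small $\theta$ every polynomial therefore takes its eventual sign. This proves the first claim.

In the second claim the dominant coefficient is a nonzero integer. The bound on the coefficients then shows that $\theta=2^{-E}$ is small enough.
\end{proof}

\begin{theorem}\label{thm:ER}
Given a game, a state $s$, a step function $u:\R\to[0,1]$ and a number $v$, all with rational data, deciding whether $\val(u)(s)\geq v$ is in $\ER\cap\AR$. The same holds for $\val(u)(s)\leq v$. In particular these bounds hold for the optimal probability that $\MP$ lies in a given finite union of intervals.
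\end{theorem}
\begin{proof}
Let $f(t)$ be the entry $x_1(s)$ of the solution of the system for the box $[0,1]^S$. By Lemmas~\ref{lem:system} and~\ref{lem:collapse}, $\val(u)(s)\geq v$ if and only if~\eqref{eq:curve} holds for $\theta=2^{-E}$. The numbers $\theta,\theta^E,\dots,\theta^{E^m}$ are obtained from $1/2$ by $(m+1)P(L)$ squarings, so polynomially many equations define them.

Consider the existential sentence stating that the system has a solution at these parameters with $x_1(s)\geq v-\theta$. It is true exactly for the positive instances. As the solution exists and is unique, the same sentence with $x_1(s)<v-\theta$ is true exactly for the negative instances. For the reverse comparison, exchange the players and use the utility $1-u$.
\end{proof}

\subsection{Lower bound}
Concurrent reachability games are a special case: make the target absorbing with weight $1$, give all other steps weight $0$, and take $I=\{1\}$. The square-root sum problem reduces to comparing their values with a rational~\cite{EY08}. So replacing $\ER\cap\AR$ by $\NP\cap\coNP$ in Theorem~\ref{thm:ER} would put the square-root sum problem in $\NP$.

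\section{Semi-algebraic utilities}\label{sec:utility}

We now let $u:\R\to[0,1]$ be semi-algebraic, given by a quantifier-free formula for its graph. This covers bounded piecewise polynomial utilities with rational data, after rescaling. For example, take $u(y)=y^2$ on $[0,1]$ in the game of Figure~\ref{fig:example}. The argument given there, with $p$ chosen so that $p^2=1-p$, shows that the value is $(3-\sqrt5)/2$.

\subsection{Upper bound}
Rounding $u$ to a step function approximates the value, but the number of steps grows with the precision. To obtain the exact value we show that a bounded number of steps suffices for every precision.

\begin{lemma}\label{lem:steps}
Let $u:\R\to[0,1]$, and suppose that every set $\{y:u(y)\geq c\}$ is a union of at most $r$ intervals. Then $\val(u)$ exists, and for every state $s$
\[ \val(u)(s)=\sup_{\tilde u}\ \val(\tilde u)(s),\]
where $\tilde u$ ranges over the step functions with $2r|S|+1$ steps such that $0\leq\tilde u\leq u$.
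\end{lemma}
\begin{proof}
For $\rho>0$ the function $u^\rho=\rho\lfloor u/\rho\rfloor$ is a step function, and $u-\rho\leq u^\rho\leq u$. By Theorem~\ref{thm:formula} it has a value $x=\V(u^\rho;0,1)$. Since $\rho$ is arbitrary, $\val(u)$ exists, and $x\geq\val(u)-\rho$. Define
\[ \tilde u(y)=\max\big(\{0\}\cup\{x(s'): s'\in S,\ x(s')\leq u(y)\}\big).\]
Then $0\leq\tilde u\leq u$. This function is determined by at most $|S|$ sets of the form $\{y:u(y)\geq c\}$, so it has at most $2r|S|+1$ steps. We may subdivide its intervals to reach that number exactly.

Take an $\varepsilon$-plan of Eve for $x$ outside $\{x=0\}$ that is winning for $u^\rho$. Both $u^\rho$ and $x$ take finitely many values. So for small $\varepsilon$, the inequality $u^\rho(\MP)\geq Y_\infty\geq X-\varepsilon$ implies $u^\rho(\MP)\geq X$. Then $u(\MP)\geq X$, and since $X$ is an entry of $x$ we get $\tilde u(\MP)\geq X\geq Y_\infty$. The plan is therefore winning for $\tilde u$. As in Lemma~\ref{lem:value}, it follows that $\val(\tilde u)\geq x\geq\val(u)-\rho$. Conversely, $\tilde u\leq u$ always implies $\val(\tilde u)\leq\val(u)$.
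\end{proof}

\begin{theorem}\label{thm:utility}
Let $G$ be a game with rational data, let $s$ be a state, and let $u:\R\to[0,1]$ be given by a quantifier-free formula with integer coefficients and unary exponents. Let $L$ be the length of this input. Then $\val(u)(s)$ is an effectively computable algebraic number of degree at most $2^{L^{O(1)}}$. Comparing it with a given rational is in $\PSPACE$.
\end{theorem}
\begin{proof}
The condition $u(y)\geq c$ is a formula in three variables. By (R1) it has a quantifier-free form of polynomial length, so Lemma~\ref{lem:steps} applies with $r$ polynomial in $L$. Put $k=2r|S|+1$.

Describe a step function $\tilde u$ with $k$ steps by the tuple $z$ of its numbers $a_i,e_i,c_i$. A tuple is a valid description if $e_i\in\{0,1\}$ and $c_i\in[0,1]$ for all $i$, and if for all $i<k-1$ either $a_i<a_{i+1}$, or $a_i=a_{i+1}$ and $(e_i,e_{i+1})=(0,1)$. The condition $\tilde u\leq u$ is a universal formula in $z$. By Lemma~\ref{lem:system} and the first part of Lemma~\ref{lem:collapse}, the condition $\val(\tilde u)(s)\geq v$ is an $\exists\forall\exists$ formula in $z$ and $v$. It has polynomial length when the powers of $\theta$ are defined by repeated squaring.

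By Lemma~\ref{lem:steps}, $\val(u)(s)\geq v$ is equivalent to
\[ \forall\rho>0\ \ \exists z:\quad z\text{ is valid},\quad \tilde u\leq u,\quad \val(\tilde u)(s)\geq v-\rho .\]
This formula has polynomial length and a fixed number of quantifier blocks. So (R2) gives the $\PSPACE$ bound, and exchanging the players gives the reverse comparison. With $v$ free, the formula defines the half-line ending at $\val(u)(s)$. That endpoint is a root of one of the nonzero polynomials produced by (R1), which gives the remaining claims.
\end{proof}

\subsection{Variance and risk}
Two common criteria are not expectations of a single utility. The first is the variance-penalized mean $\Ex[\MP]-b\Var[\MP]$, where $b\geq0$. The second is the conditional value-at-risk at level $p\in(0,1]$, which is the mean of the lowest $p$-fraction of the distribution of $\MP$.

\begin{corollary}\label{cor:risk}
Let $C(\sigma,\tau)$ be either criterion, with $b$ or $p$ rational, evaluated from a given state of a game with rational data. Then $\sup_\sigma\inf_\tau C(\sigma,\tau)$ is algebraic, and comparing it with a rational is in $\PSPACE$.
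\end{corollary}
\begin{proof}
Both criteria have the form $\max_{|\xi|\leq W}\Ex[U_\xi(\MP)]$. For the first take $U_\xi(y)=y-b(y-\xi)^2$. For the second take $U_\xi(y)=\xi-\max(\xi-y,0)/p$, as in~\cite{RU02}.

Fix $\sigma$. The distributions of $\MP$ that Adam can induce form a convex set, since a mixture of his strategies is equivalent to a strategy. The expectation of $U_\xi(\MP)$ is affine in this distribution, and it is concave and continuous in $\xi$. By the minimax theorem~\cite{Fan53} we may exchange $\inf_\tau$ and $\max_\xi$. Hence
\[ \sup_\sigma\inf_\tau C(\sigma,\tau)=\sup_{|\xi|\leq W}\ \sup_\sigma\inf_\tau\Ex^{\sigma,\tau}[U_\xi(\MP)].\]
Truncate $y$ to $[-W,W]$, which does not affect any play, and rescale all the $U_\xi$ into $[0,1]$ by one increasing affine map. Since $U_\xi$ is concave on $[-W,W]$, Lemma~\ref{lem:steps} applies with $r=1$. We now use the formula in the proof of Theorem~\ref{thm:utility}, quantifying $\xi$ together with $z$. Strict comparison needs one more existential quantifier.
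\end{proof}

\subsection{Strategies}
Our strategies use unbounded memory: they store clocks, sums of weights and the counters of Lemma~\ref{lem:MN}. They can nevertheless be constructed effectively.

\begin{theorem}\label{thm:strategies}
Given $G$ and $u$ as in Theorem~\ref{thm:utility} and a rational $\varepsilon>0$, one can construct for each player an algorithm that maps histories to mixed actions with algebraic probabilities. The resulting strategy guarantees the value up to $\varepsilon$ from every state.
\end{theorem}
\begin{proof}
Replace $u$ by the step function $u^{\varepsilon/2}$ from the proof of Lemma~\ref{lem:steps}. Its endpoints are algebraic and computable. It suffices to show that the plans behind Theorem~\ref{thm:formula} can be constructed for every rational tolerance whenever the step function and the box are algebraic. We follow the induction in that theorem.

The formulas of Theorem~\ref{thm:formula} are first-order definitions. So all the vectors used in the proofs are computable algebraic vectors, provided that $\delta$ and the $\eta_i$ are chosen rational. Suitable values of $\delta$ and $\eta_i$ can therefore be found by search.

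In Lemma~\ref{lem:MN}, fix a rational $\kappa$ and an integer $m_0$. The assertion that (P1) and~\eqref{eq:gain} hold for all counter values $m\geq m_0$ and all optimal mixed actions is then a first-order sentence. We search for a pair $(\kappa,m_0)$ that makes it true, and the proof gives $K$ explicitly in terms of this pair. This also determines the times $N_i$ in Lemma~\ref{lem:eve}.

Finally, every rule for ending a phase compares algebraic numbers, and every move solves a matrix game with algebraic entries. Only finitely many phases have begun at any given history, so the plans can be constructed as they are needed.
\end{proof}

\end{document}
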